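\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,float,geometry,algorithm}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{D_{KL}}

\title{The Optimal Regret of Learning without Communication\\ in Games with a Finite Set of Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study repeated games whose costs depend on an unknown parameter from a finite set, with a unique Nash equilibrium for each parameter. The agents share the model and a clock. Each sees only a private signal with independent noise, such as its realized cost, and none can send messages or observe another's strategy. Under regularity conditions on the likelihoods and the equilibrium gap, we prove that the optimal regret over $T$ rounds is bounded, $\Theta(\log T)$ or $\Theta(T)$, and we give an exact criterion for each case. The linear case never occurs in convex games with cost feedback. When distinct parameters have distinct signal models and every proper group of agents can be influenced from outside, we determine exactly which vectors of $\log T$ coefficients are achievable. They form a convex region described by a linear program. Unlike its centralized counterpart, this region may have no least element.
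\end{abstract}

\section{Introduction}
Agents who play a game in an unknown environment must learn the environment from data generated by their own play. Wu, Amin and Ozdaglar \cite{wu} analyzed this problem when an information system collects all realized costs and broadcasts a posterior. Huang, Lei and Hong \cite{huang} observed that such a system is often unavailable. They replaced it by non-Bayesian social learning \cite{jad,lalitha} and studied convergence to the true equilibrium, assuming that the parameter is identifiable at every strategy profile and that best-response dynamics converge.

Their scheme still uses two free and noiseless channels. Beliefs travel over a connected graph, and every agent observes the whole strategy profile. Without these channels, an agent who sees an unexpected cost cannot tell whether it is wrong about the parameter or someone else is. It can inform the others only by changing their costs, which is noisy and takes play out of equilibrium. This paper asks when the equilibrium can still be learned, and what the absence of an information system costs.

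For a single decision maker, the optimal regret is known exactly. Its $\log T$ coefficient is the value of a linear program, and one algorithm attains this value for all parameters simultaneously \cite{lai,ata,graves}. The general multi-agent theory of \cite{foster} treats centralized learners and leaves the decentralized case open. Sharp decentralized results concern special models. In multi-player bandits, observed collisions carry messages so cheaply that the centralized constant is attained \cite{sic,wang,survey}. Logarithmic or nearly logarithmic orders are known for teams with private rewards \cite{cjj,changlu} and for equilibrium selection with one-bit messages \cite{kds}. Liu and Sellke \cite{liu} found a trade-off between instances, at the level of polynomial rates, in a bandit model that rules out signalling. We know of no earlier exact characterization for a general model with private signals and unobserved strategies.

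We give one for a finite parameter set, a unique equilibrium for each parameter, and noise that is independent across agents. Regret is the expected cumulative equilibrium gap. The results are the following.
\begin{itemize}
\item We classify the games that satisfy two regularity conditions (Assumptions \ref{a2} and \ref{a3}). The optimal regret is bounded if there is no \emph{trap}, linear if there is a \emph{blind spot}, and of order $\log T$ otherwise (Theorem \ref{t2}). Both notions are defined directly from the likelihoods and the equilibria.
\item We show that convex games with cost feedback have no blind spot. Their equilibrium can therefore be learned with $O(\log T)$ regret without identifiability, communication, observed strategies or convergence of best-response dynamics (Corollary \ref{c1}).
\item We determine the exact region of achievable $\log T$ coefficients when the parameters have distinct signal models and the agents' influence on one another is connected in the sense of Assumption \ref{a4} (Theorem \ref{t3}). We compute the region for a game in which regret would be bounded if strategies were observed. There the region excludes the origin, and no algorithm is optimal for both parameter values (Proposition \ref{p1}).
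\end{itemize}

Several ingredients have earlier sources. Traps are a form of self-confirming equilibrium with heterogeneous beliefs \cite{fl,dfl}. Testing a hypothesis and redrawing it after rejection comes from \cite{fy}. Spreading discontent through payoffs appears in \cite{myp}, signalling through play in \cite{sic}, and cheap confirmation followed by rare retransmission in \cite{yi}. Our lower bound combines the change of measure of \cite{lai} with the splicing of executions used in distributed computing \cite{flm}.

\medskip
\noindent{\bf Notations}. For a profile $x$ and a set $S$ of agents, $x_S=(x_i)_{i\in S}$. The norm $\|\cdot\|$ is Euclidean. For densities $f,g$, we write $\KL(f\|g)=\int f\log(f/g)$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2\le2$. Densities that agree almost everywhere are identified. The letters $K$ and $\beta$ denote positive constants that do not depend on time and may change from line to line.

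\section{Problem Formulation}
The agents are $\cN=\{1,\dots,N\}$. Agent $i$ chooses $x_i$ from a nonempty compact Euclidean set $\cX_i$, which may be finite, and $\cX=\prod_i\cX_i$. Its cost is $u_i(x,\theta)$, where the unknown parameter $\theta$ lies in a set $\Theta$ of size $M$.

\begin{assumption}\label{a1}
For every $\theta\in\Theta$, the costs $u_i(\cdot,\theta)$ are continuous and the game has exactly one pure Nash equilibrium $x^*(\theta)$.
\end{assumption}

The equilibrium gap
\[
\Delta(x,\theta)=\sum_{i\in\cN}\Big(u_i(x,\theta)-\min_{x_i'\in\cX_i}u_i(x_i',x_{-i},\theta)\Big)
\]
is then continuous and nonnegative, is bounded by some $\bar\Delta$, and vanishes only at $x^*(\theta)$.

In round $t$ the agents play $x^{(t)}$, and agent $i$ receives a signal $y_i^{(t)}$ in a Euclidean space. Given the past, the $N$ signals are independent with jointly measurable densities $f_i(\cdot|x^{(t)},\theta)$, taken with respect to fixed $\sigma$-finite measures. We speak of \emph{cost feedback} when $y_i$ is $u_i(x,\theta)$ plus zero-mean noise, as in \cite{huang}.

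An \emph{algorithm} is a family of measurable rules
\[
x_i^{(t)}=\pi_i^{(t)}\big(\omega,y_i^{(1)},\dots,y_i^{(t-1)}\big),
\]
where $\omega$ is a random seed whose law does not depend on $\theta$. The rules may depend on the whole model. Our lower bounds allow the seed to be shared, while our algorithms use at most private randomization. The regret is
\[
R_T(\theta)=\E_\theta\sum_{t=1}^T\Delta(x^{(t)},\theta),\qquad \bar R_T=\max_{\theta\in\Theta}R_T(\theta).
\]

\begin{assumption}\label{a2}
There is a constant $L$ such that, for every $i$ and all $f=f_i(\cdot|x,\theta)$ and $g=f_i(\cdot|x',\theta')$,
\[
\KL(f\|g)\le LH^2(f,g),\qquad \int f\,\log^2(f/g)\le L .
\]
\end{assumption}

This holds when these log-likelihood ratios are uniformly bounded. It also holds for Gaussian signals with a fixed variance and bounded means.

An agent who conjectures that the parameter is $\theta_i$ plays $x_i^*(\theta_i)$ and expects signals from $f_i(\cdot|x^*(\theta_i),\theta_i)$. The next definition describes mistakes that such agents cannot notice.

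\begin{defn}
A \emph{configuration} $\kappa=(\theta,S,(\theta_i)_{i\in S})$ consists of a true parameter, a nonempty set $S\subseteq\cN$, and a conjecture for each member of $S$. It is
\begin{itemize}
\item \emph{full} if $S=\cN$, and \emph{truthful} if in addition $\theta_i=\theta$ for all $i$;
\item \emph{wrong} if $x_i^*(\theta_i)\ne x_i^*(\theta)$ for some $i\in S$;
\item \emph{silent} if $f_i(\cdot|x,\theta)=f_i(\cdot|x^*(\theta_i),\theta_i)$ for all $i\in S$ and all $x\in\cX$ with $x_S=(x_j^*(\theta_j))_{j\in S}$.
\end{itemize}
A \emph{trap} is a configuration that is silent and wrong.
\end{defn}

\begin{defn}
A nonempty set $S\subseteq\cN$ is \emph{blind} to the pair $\theta,\theta'$ if $f_i(\cdot|x,\theta)=f_i(\cdot|x',\theta')$ for all $i\in S$ whenever $x_S=x'_S$. If moreover $x_S^*(\theta)\ne x_S^*(\theta')$, then $(S,\theta,\theta')$ is a \emph{blind spot}.
\end{defn}

A blind spot gives a trap, in which all members of $S$ conjecture $\theta'$.

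To leave a trap, agents must sometimes deviate from their conjectured equilibrium. A \emph{codebook} is a map $\xi:\Theta\to\cX$, which tells an agent with conjecture $\theta_i$ to play $\xi_i(\theta_i)$. The map $x^*$ is one codebook. The information that $\xi$ provides about $\kappa$ is
\begin{equation}\label{info}
I_\kappa(\xi)=\sup_{x:\ x_j=\xi_j(\theta_j)\ \forall j\in S}\ \sum_{i\in S}\KL\big(f_i(\cdot|\xi(\theta_i),\theta_i)\,\big\|\,f_i(\cdot|x,\theta)\big).
\end{equation}
If $\kappa$ is full, the supremum is over the single profile $\xi[\kappa]:=(\xi_j(\theta_j))_{j\in\cN}$, and we write $I_{\kappa,i}(\xi)$ for the $i$th term.

A \emph{plan} $\eta$ assigns nonnegative weights to finitely many codebooks. Let $\cC\subseteq\mathbb{R}^\Theta$ be the closure of the set of vectors $c$ for which some plan satisfies
\begin{equation}\label{lp}
\begin{aligned}
&\sum_\xi\eta(\xi)\,\Delta(\xi(\theta),\theta)\le c(\theta)&&\text{for every }\theta\in\Theta,\\
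&\sum_\xi\eta(\xi)\,I_\kappa(\xi)\ge1&&\text{for every full trap }\kappa .
\end{aligned}
\end{equation}
The set $\cC$ is convex and is closed under increasing any coordinate. It is a polyhedron when $\cX$ is finite.

\section{Algorithm Design}
Each agent keeps a conjecture $\hat\theta_i\in\Theta$, initialized arbitrarily. Our algorithms are built from two routines. Each routine consists of a fixed number of blocks of $n$ rounds, so the agents stay synchronized whatever they observe.

\medskip
\noindent{\bf The routine Alarm$(n)$.} For each configuration that is not silent, fix a profile $x$ that violates the definition of silence. Let $\Pi\subseteq\cX$ be a nonempty finite set containing these profiles. Every agent enters the routine either \emph{calm} or \emph{alarmed}, and an alarmed agent stays alarmed until the routine ends.

The routine has $N$ sweeps, and a sweep has one block for each $p\in\Pi$. In that block, alarmed agents play $p_i$ and calm agents play $x_i^*(\hat\theta_i)$. Only finitely many profiles can arise, so the signal density of agent $i$ lies in a known finite set $\mathcal{D}_i$. At the end of a sweep, a calm agent tests each block separately. The test \emph{fires} if some density in $\mathcal{D}_i$ other than the expected one, $f_i(\cdot|x^*(\hat\theta_i),\hat\theta_i)$, has at least as large a likelihood as the expected one. The agent becomes alarmed if any test fires.

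\medskip
\noindent{\bf The routine Duel$(n)$.} For each unordered pair of distinct parameters $\theta,\theta'$, the following sequence is fixed in advance. Put $S_0=\cN$. While $S_m$ is nonempty and not blind to the pair, choose $i_m\in S_m$ and profiles $a^m,b^m$ with
\[
a^m_{S_m}=b^m_{S_m},\qquad f_{i_m}(\cdot|a^m,\theta)\ne f_{i_m}(\cdot|b^m,\theta'),
\]
and put $S_{m+1}=S_m\setminus\{i_m\}$. The final set, denoted $S(\theta,\theta')$, is empty or blind to the pair.

The duel between $\theta$ and $\theta'$ has one block for each $i_m$. In block $m$, each $j\in S_m$ plays $a_j^m=b_j^m$. Each $j\notin S_m$ has already voted in this duel, and plays $a^m_j$ if it voted for $\theta$ and $b^m_j$ otherwise. Agent $i_m$ then compares the likelihoods of the two densities above. It votes for the parameter with the larger likelihood and against the other, breaking ties by a fixed rule.

The duels are run one after another. Each agent outputs the first parameter that it never voted against, or a default parameter if there is none.

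\begin{algorithm}[H]
\caption{Alarms with Random Restarts}\label{alg1}
In epoch $k=1,2,\dots$, all agents start calm and run Alarm$(k)$. Each alarmed agent then redraws $\hat\theta_i$ uniformly from $\Theta$, independently of everything else.
\end{algorithm}

\begin{algorithm}[H]
\caption{Repeated Duels}\label{alg2}
{\bf Input}: the constant $\beta_0$ of Lemma \ref{l1}.\\
In epoch $k=1,2,\dots$, the agents run Duel$(\lceil 2^k/\beta_0\rceil)$. Each sets $\hat\theta_i$ to its output and plays $x_i^*(\hat\theta_i)$ for $2^{2^k}$ rounds.
\end{algorithm}

\begin{algorithm}[H]
\caption{Audits with Alarms}\label{alg3}
{\bf Input}: finite, possibly empty lists of codebooks $\Lambda_1,\Lambda_2,\dots$\\
{\bf Initialize}: $r_i=0$ for each agent $i$. In epoch $k=1,2,\dots$:
\begin{enumerate}
\item {\bf Audit.} For each entry $\xi$ of $\Lambda_k$, agent $i$ plays $\xi_i(\hat\theta_i)$ for one round. For every full $\kappa=(\vartheta,\cN,(\theta_j)_j)$ with $\theta_i=\hat\theta_i$, it records the score
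\begin{equation}\label{score}
\log\frac{f_i(y_i|\xi(\theta_i),\theta_i)}{f_i(y_i|\xi[\kappa],\vartheta)}-I_{\kappa,i}(\xi).
\end{equation}
Let $Z_{i,\kappa}(r,k)$ be the sum of these scores over epochs $r+1,\dots,k$. Agent $i$ is alarmed if $Z_{i,\kappa}(r,k)<-k^{3/4}$ for some such $\kappa$ and some $r_i\le r<k$. Otherwise it is calm.
\item {\bf Alarm.} The agents run Alarm$(k^2)$.
\item {\bf Reset.} Each alarmed agent performs its part of Duel$(k^2)$, sets $\hat\theta_i$ to its output, and sets $r_i=k$. Each calm agent plays $x_i^*(\hat\theta_i)$ for the same number of rounds.
\item {\bf Play.} Each agent plays $x_i^*(\hat\theta_i)$ for $\lceil e^k\rceil$ rounds.
\end{enumerate}
\end{algorithm}

\begin{remark}
Geometric averaging of beliefs, as in \cite{lalitha,huang}, adds up the agents' log-likelihood ratios by sending messages. Algorithm \ref{alg3} makes use of the same sum without computing it. If nobody is alarmed, then every agent's ratio is large, and hence so is the sum. On the other hand, our agents must know the whole model, whereas an agent in \cite{huang} uses only its own cost and likelihood functions. In both settings the agents are assumed to follow the protocol.
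\end{remark}

\section{Main Results}
We first determine the order of the optimal regret, and then its exact coefficients.

\subsection{Regret Upper Bounds}
We begin with the reliability of the two routines.

\begin{lem}\label{l1}
Let Assumption \ref{a1} hold. There are $K_0,\beta_0>0$ such that, for every true parameter $\theta$ and conditionally on any past, each of the following has probability at least $1-K_0e^{-\beta_0n}$.
\begin{enumerate}
\item[(a)] After Alarm$(n)$, the set $S$ of calm agents is empty or $(\theta,S,\hat\theta_S)$ is silent. Moreover, if all agents start calm in a silent full configuration, then all remain calm.
\item[(b)] If all agents run Duel$(n)$, then the output $\hat\theta_i$ of each agent satisfies $\hat\theta_i=\theta$ or $i\in S(\theta,\hat\theta_i)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $f\ne g$, and draw $n$ independent samples from $f$. By Markov's inequality for the square root of the likelihood ratio, $g$ has at least the likelihood of $f$ with probability at most $(\int\sqrt{fg})^n$, and $\int\sqrt{fg}<1$. The routines involve finitely many pairs of densities and a bounded number of comparisons. Within a block, the profile is constant and is determined by the past.

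(a) By a union bound, with the stated probability each test fires exactly when the true density of its block differs from the expected one. Work on this event, and consider a sweep that starts with a nonempty calm set $S$. If $(\theta,S,\hat\theta_S)$ is silent, no test fires. Otherwise the block of the violating profile alarms a member of $S$. Thus $S$ shrinks in every sweep until it is empty or silent, and then it stays fixed. This takes at most $N$ sweeps.

(b) Consider a duel that involves $\theta$. As long as all earlier votes in it were for $\theta$, the profile played is the one associated with $\theta$. The next voter therefore errs with exponentially small probability. So with the stated probability, every vote in every duel involving $\theta$ is for $\theta$. Then no agent votes against $\theta$, and agent $i$ votes against every $\theta'\neq\theta$ with $i\notin S(\theta,\theta')$.
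\end{proof}

\begin{thm}\label{t1}
Let Assumption \ref{a1} hold.
\begin{enumerate}
\item[(a)] If there is no trap, then Algorithm \ref{alg1} has $\sup_T\bar R_T<\infty$, and almost surely $x^{(t)}=x^*(\theta)$ for all large $t$.
\item[(b)] If there is no blind spot, then Algorithm \ref{alg2} has $\bar R_T=O(\log T)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $p_k$ be the probability that the full configuration $(\theta,\cN,\hat\theta)$ at the start of epoch $k$ is not silent. If it is silent, then it is not wrong. By Lemma \ref{l1}(a), with probability at least $1-K_0e^{-\beta_0k}$ the epoch is then played entirely at $x^*(\theta)$ and changes nothing.

Suppose that it is not silent. With the same probability bound, the final calm set $S$ is empty or silent. Since there is no trap, $x_i^*(\hat\theta_i)=x_i^*(\theta)$ for all $i\in S$. With conditional probability at least $M^{-N}$, all agents outside $S$ then draw $\theta$, and the conjectures prescribe the profile $x^*(\theta)$. At that profile the agents outside $S$ see the densities they expect. So do the members of $S$, by silence. The new full configuration is therefore silent, and
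\[
p_{k+1}\le(1-M^{-N})p_k+K_0e^{-\beta_0k}.
\]
Hence $p_k$ decays geometrically. The expected number of rounds out of equilibrium is at most $\sum_kN|\Pi|k\,(p_k+K_0e^{-\beta_0k})<\infty$, which gives both claims.

(b) In the absence of blind spots, the event of Lemma \ref{l1}(b) implies $x_i^*(\hat\theta_i)=x_i^*(\theta)$ for all $i$. Epoch $k$ thus contributes at most $K2^k+\bar\Delta K_0e^{-2^k}2^{2^k}=O(2^k)$ to the regret. If epoch $k\ge2$ has begun by round $T$, then $2^{2^{k-1}}\le T$. Summing over these epochs gives $O(\log T)$.
\end{proof}

\begin{cor}\label{c1}
Let Assumption \ref{a1} hold with cost feedback. Suppose that each $\cX_i$ is convex and each $u_i$ is convex in $x_i$. Then there is no blind spot, and Algorithm \ref{alg2} has $\bar R_T=O(\log T)$.
\end{cor}
\begin{proof}
Let $S$ be blind to $\theta,\theta'$, and put $z=x^*(\theta')$. Equal densities have equal means, so $u_i(x,\theta)=u_i(x',\theta')$ for $i\in S$ whenever $x_S=x'_S$. Freeze the strategies of $S$ at $z_S$. Under $\theta$, the remaining agents, if any, face a game with compact convex strategy sets and continuous costs that are convex in their own strategies. Such a game has an equilibrium $v$ \cite[Theorem 1]{rosen}. For $i\in S$ and $x_i\in\cX_i$,
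\[
u_i\big((x_i,z_{S\setminus\{i\}},v),\theta\big)=u_i\big((x_i,z_{-i}),\theta'\big)\ge u_i(z,\theta')=u_i\big((z_S,v),\theta\big).
\]
Thus $(z_S,v)$ is an equilibrium under $\theta$, and uniqueness gives $x_S^*(\theta)=z_S$.
\end{proof}

The corollary does not say that the agents learn the parameter. It says that whatever a group cannot learn is irrelevant to its equilibrium strategies.

\subsection{Regret Lower Bounds}
The following construction turns any algorithm into a random sequence of codebooks. Draw the seed $\omega$. Given $\omega$, run $M$ independent copies of the repeated game, with true parameter $\vartheta$ in copy $\vartheta$. Let $\xi^{(t)}(\vartheta)$ be the profile played in round $t$ of copy $\vartheta$. Then $\xi^{(t)}$ is a random codebook, and
\begin{equation}\label{copies}
\sum_{t=1}^T\E\,\Delta(\xi^{(t)}(\vartheta),\vartheta)=R_T(\vartheta)\qquad\text{for every }\vartheta\in\Theta .
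\end{equation}
The construction does not refer to any configuration, so the next lemma constrains one and the same sequence for all of them.

\begin{lem}\label{l2}
Let Assumption \ref{a1} hold. There is $\gamma>0$, depending only on the game, such that for every algorithm, every $T$, every wrong configuration $\kappa$ and every measurable $J\ge I_\kappa$,
\[
\bar R_T\ge\frac{\gamma T}{8}\exp\Big(-\sum_{t=1}^T\E\,J(\xi^{(t)})\Big).
\]
\end{lem}
\begin{proof}
Let $2\rho$ be the smallest nonzero value of $\|x_i^*(\vartheta)-x_i^*(\vartheta')\|$ over $i,\vartheta,\vartheta'$. It exists whenever some configuration is wrong. Let $\gamma$ be the minimum of $\Delta(x,\vartheta)$ over all $x,\vartheta$ with $\|x-x^*(\vartheta)\|\ge\rho$. Compactness gives $\gamma>0$. Write $\kappa=(\theta,S,(\theta_i)_{i\in S})$.

\noindent{\bf Step 1}: Splicing the copies.
We assemble a new population of $N$ agents. For $i\in S$, take agent $i$ of copy $\theta_i$. For $j\notin S$, create an extra agent who applies $\pi_j$ to $\omega$ and its own signals. Let $\tilde x^{(t)}$ be the profile of this population, so that $\tilde x_i^{(t)}=\xi_i^{(t)}(\theta_i)$ for $i\in S$.

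We define two laws for the seed and all signals up to round $T$. Under both, the signals of a round are independent given the past, and strategies are computed by the rules $\pi$. Under $P$, the copies evolve as above, and each extra agent $j$ draws its signal from $f_j(\cdot|\tilde x^{(t)},\theta)$. The extra agents do not affect the copies. The law $Q$ differs in one respect: for $i\in S$, agent $i$ of copy $\theta_i$ draws its signal from $f_i(\cdot|\tilde x^{(t)},\theta)$ instead of $f_i(\cdot|\xi^{(t)}(\theta_i),\theta_i)$.

Under $Q$, every member $i$ of the new population follows $\pi_i$ and receives signals from $f_i(\cdot|\tilde x^{(t)},\theta)$. Hence $(\tilde x^{(t)})_{t\le T}$ has the law of a real run with parameter $\theta$. The chain rule and \eqref{info} give
\begin{equation}\label{chain}
\KL(P\|Q)=\sum_{t=1}^T\E_P\sum_{i\in S}\KL\big(f_i(\cdot|\xi^{(t)}(\theta_i),\theta_i)\,\big\|\,f_i(\cdot|\tilde x^{(t)},\theta)\big)\le\sum_{t=1}^T\E\,J(\xi^{(t)}).
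\end{equation}

\noindent{\bf Step 2}: Separating the two laws.
Choose $i\in S$ with $x_i^*(\theta_i)\ne x_i^*(\theta)$. Let $A$ be the event that $\|\tilde x_i^{(t)}-x_i^*(\theta_i)\|<\rho$ in at least $T/2$ rounds. On $A^c$, the cumulative gap in copy $\theta_i$ is at least $\gamma T/2$. On $A$, we have $\sum_t\Delta(\tilde x^{(t)},\theta)\ge\gamma T/2$. By Markov's inequality,
\[
P(A^c)+Q(A)\le\frac{2R_T(\theta_i)+2R_T(\theta)}{\gamma T}\le\frac{4\bar R_T}{\gamma T}.
\]
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that $P(A^c)+Q(A)\ge\frac12e^{-\KL(P\|Q)}$ for every event $A$. Together with \eqref{chain}, this proves the lemma.
\end{proof}

To obtain a logarithmic lower bound from a trap, we need small deviations to cost something in proportion to what they reveal.

\begin{assumption}\label{a3}
After enlarging $L$ if necessary, for all $i$, $\theta$, $x$ and $x'$,
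\[
H\big(f_i(\cdot|x,\theta),f_i(\cdot|x',\theta)\big)\le L\|x-x'\|,\qquad\|x-x^*(\theta)\|^2\le L\Delta(x,\theta).
\]
\end{assumption}

For finite $\cX$, this follows from Assumption \ref{a1}. The first inequality holds for Lipschitz costs observed with Gaussian noise of fixed variance. The second holds if $\cX$ is convex and $(\nabla_{x_i}u_i)_i$ is $m$-strongly monotone and $\ell$-Lipschitz. Indeed, letting each agent deviate a fraction $m/\ell$ of the way to $x_i^*(\theta)$ shows that $\Delta(x,\theta)\ge\frac{m^2}{2\ell}\|x-x^*(\theta)\|^2$.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] There is no trap. Then some algorithm has $\sup_T\bar R_T<\infty$.
\item[(b)] There is a trap but no blind spot. Then some algorithm has $\bar R_T=O(\log T)$, and every algorithm has $\liminf_T\bar R_T/\log T\ge1/(4NML^4)$.
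\item[(c)] There is a blind spot. Then every algorithm has $\bar R_T\ge\gamma T/8$ for all $T$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds are Theorem \ref{t1}. For (c), take a blind spot $(S,\theta,\theta')$ and let $\kappa$ have true parameter $\theta$ and conjecture $\theta'$ throughout $S$. Then $\kappa$ is wrong and $I_\kappa\equiv0$, so Lemma \ref{l2} applies with $J=0$.

For (b), let $\kappa=(\theta,S,(\theta_i)_{i\in S})$ be a trap and $\xi$ a codebook. Put $d^2=\sum_\vartheta\|\xi(\vartheta)-x^*(\vartheta)\|^2$. Take $x$ as in \eqref{info}, and obtain $x^\circ$ from it by replacing $x_j$ with $x_j^*(\theta_j)$ for each $j\in S$. Then $\|x-x^\circ\|\le d$. Silence gives $f_i(\cdot|x^\circ,\theta)=f_i(\cdot|x^*(\theta_i),\theta_i)$ for $i\in S$. By the triangle inequality,
\[
H\big(f_i(\cdot|\xi(\theta_i),\theta_i),f_i(\cdot|x,\theta)\big)\le L\|\xi(\theta_i)-x^*(\theta_i)\|+L\|x^\circ-x\|\le2Ld .
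\]
Therefore $I_\kappa(\xi)\le4NL^3d^2\le4NL^4\sum_\vartheta\Delta(\xi(\vartheta),\vartheta)$. Lemma \ref{l2} and \eqref{copies} now yield
\[
\bar R_T\exp\big(4NML^4\bar R_T\big)\ge\gamma T/8,
\]
and the claim follows on taking logarithms.
\end{proof}

\subsection{The Optimal Regret Region}
In this part the interaction between the agents takes the place of a connected communication graph. Assumption \ref{a3} is no longer needed.

\begin{assumption}\label{a4}
(i) Every silent configuration is full. (ii) For $\theta\ne\theta'$, there are $i$ and $x$ with $f_i(\cdot|x,\theta)\ne f_i(\cdot|x,\theta')$.
\end{assumption}

Part (i) says that the agents outside a proper group can always make some member of it notice them. For a sufficient condition, fix $\theta$ and a profile $z$ with $z_j\in\{x_j^*(\vartheta):\vartheta\in\Theta\}$ for all $j$. Draw an edge $j\to i$ if $f_i(\cdot|(x_j,z_{-j}),\theta)$ is not constant in $x_j$. If each of these finitely many graphs is strongly connected, then (i) holds. Under cost feedback, (ii) loses no generality, since two parameters that violate it define the same game and can be merged.

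Under Assumption \ref{a4}, no set is blind to a pair $\theta\ne\theta'$. The set $\cN$ is excluded by (ii), and a smaller blind set would give a silent configuration that is not full. Hence
\begin{equation}\label{empty}
S(\theta,\theta')=\emptyset\qquad\text{for all }\theta\ne\theta'.
\end{equation}

We first convert a point of $\cC$ into an input for Algorithm \ref{alg3}. Sums over a list count repeated entries.

\begin{lem}\label{l3}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. Then $\cC$ is nonempty. For each $c\in\cC$ there are lists $\Lambda_k$ such that, with $J_\kappa(k)=\sum_{l\le k}\sum_{\xi\in\Lambda_l}I_\kappa(\xi)$,
\begin{align}
\sum_{l\le k}|\Lambda_l|&\le Kk^{6/5},\label{s1}\\
\sum_{l\le k}\sum_{\xi\in\Lambda_l}\Delta(\xi(\theta),\theta)&\le(c(\theta)+o(1))\,k\quad\text{for every }\theta,\label{s2}\\
J_\kappa(k)&\ge k\,\mathbf{1}\{\kappa\text{ is wrong}\}+\beta k^{4/5}\quad\text{for every full, non-truthful }\kappa.\label{s3}
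\end{align}
\end{lem}
\begin{proof}
We claim that each full, non-truthful $\kappa=(\theta,\cN,(\theta_i)_i)$ has $I_\kappa(\xi)>0$ for some $\xi$. If all conjectures equal some $\theta'\ne\theta$, take the constant codebook given by Assumption \ref{a4}(ii). Otherwise $S=\{i:\theta_i=\theta_1\}$ is a proper subset of $\cN$. By Assumption \ref{a4}(i), there are $i\in S$ and $x$ with $x_S=x_S^*(\theta_1)$ and $f_i(\cdot|x,\theta)\ne f_i(\cdot|x^*(\theta_1),\theta_1)$. Put $\xi(\theta_1)=x^*(\theta_1)$ and $\xi(\vartheta)=x$ for $\vartheta\ne\theta_1$. Then $\xi[\kappa]=x$ and $I_{\kappa,i}(\xi)>0$. Let $B_0$ be a list with one such codebook for each $\kappa$. Large weights on $B_0$ show that $\cC\ne\emptyset$.

Fix $c\in\cC$. For each integer $h\ge1$, take a plan $\eta_h$ satisfying \eqref{lp} with $c(\theta)+1/h$ in place of $c(\theta)$. A full wrong $\kappa$ that is not a trap has $I_\kappa(x^*)>0$, and the codebook $x^*$ costs nothing. After adding weight to $x^*$, we may thus assume that $\sum_\xi\eta_h(\xi)I_\kappa(\xi)\ge1$ for \emph{all} full wrong $\kappa$. Choose a positive integer $q_h\ge h\bar\Delta\,|\mathrm{supp}\,\eta_h|$, and let $B_h$ contain $\lceil q_h\eta_h(\xi)\rceil$ copies of each $\xi$. This list has total information at least $q_h$ for every full wrong $\kappa$. Its total gap under $\theta$ is at most $q_h(c(\theta)+2/h)$.

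Let $h(k)$ be nondecreasing and tend to infinity so slowly that $q_{h(k)}+|B_{h(k)}|\le Kk^{1/5}$. Partition the epochs into consecutive intervals, where an interval starting at $k$ has length $q_{h(k)}$. Put $B_{h(k)}$ into $\Lambda_k$ at the start of each interval. Also append $B_0$ to $\Lambda_k$ whenever $\lfloor k^{4/5}\rfloor>\lfloor(k-1)^{4/5}\rfloor$.

The intervals begun by epoch $k$ have total length between $k$ and $k+Kk^{1/5}$, and by then $B_0$ has been used $\lfloor k^{4/5}\rfloor$ times. Since $h(k)\to\infty$, the bounds \eqref{s1}--\eqref{s3} follow.
\end{proof}

Run Algorithm \ref{alg3} with these lists under the true parameter $\theta$. Let $\kappa_k=(\theta,\cN,\hat\theta)$ be the configuration at the end of epoch $k$, and let $\kappa_0$ be the initial one. Call an epoch \emph{loud} if some agent is alarmed at the end of its step 2. By convention, epoch $0$ is loud. Conjectures change only in loud epochs. Call a sequence \emph{negligible} if it is $O(k^{-a})$ for every $a>0$.

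\begin{lem}\label{l4}
Under the assumptions of Lemma \ref{l3}, the sequences
\[
e^k\,\Prob(\kappa_k\text{ is wrong}),\qquad\Prob(\kappa_k\text{ is not truthful}),\qquad\Prob(\text{epoch }k\text{ is loud})
\]
are negligible.
\end{lem}
\begin{proof}
{\bf Step 1}: Resets are reliable.
Let epoch $r\ge1$ be loud. Its final calm set is not $\cN$, so by Assumption \ref{a4}(i) it is empty on the event of Lemma \ref{l1}(a). All agents then run the duels. By \eqref{empty}, they all output $\theta$ on the event of Lemma \ref{l1}(b). Thus, for all $r\ge0$,
\begin{equation}\label{fault}
\Prob(\text{epoch }r\text{ is loud and }\kappa_r\text{ is not truthful})\le Ke^{-\beta_0r^2}.
\end{equation}

\noindent{\bf Step 2}: A mistaken configuration rarely survives the audits.
Fix a non-truthful $\kappa=(\theta,\cN,(\theta_i)_i)$ and $0\le r\le k$. Let $W$ be the product of the ratios
\[
\prod_{i\in\cN}\frac{f_i(y_i|\xi(\theta_i),\theta_i)}{f_i(y_i|\xi[\kappa],\theta)}
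\]
over those audit rounds of epochs $r+1,\dots,k$ that are played in configuration $\kappa$. Whether a round is of this kind is determined by the past. In such a round the denominator is the true joint density of the signals. The densities are mutually absolutely continuous by Assumption \ref{a2}, so $W$ has conditional mean one given the first $r$ epochs.

Suppose that $\kappa_k=\kappa$ and that $r$ is the last loud epoch up to $k$. Then $\kappa_r=\dots=\kappa_k=\kappa$ and $r_i\le r$ for every $i$. If $r<k$, no agent is alarmed in epoch $k$, so $Z_{i,\kappa}(r,k)\ge-k^{3/4}$ for every $i$. Summing over the agents gives
\[
\log W\ge J_\kappa(k)-J_\kappa(r)-Nk^{3/4},
\]
which also holds trivially if $r=k$. Assumption \ref{a2} gives $I_\kappa\le2NL$, so $J_\kappa(r)\le Kr^{6/5}$ by \eqref{s1}. The conditional Markov inequality and \eqref{fault} yield
\[
\Prob(\kappa_k=\kappa)\le\sum_{r=0}^kKe^{-\beta_0r^2+Kr^{6/5}}\,e^{-J_\kappa(k)+Nk^{3/4}}\le Ke^{-J_\kappa(k)+Nk^{3/4}}.
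\]
The sequence $\exp(-\beta k^{4/5}+Nk^{3/4})$ is negligible. Hence \eqref{s3} and a sum over the finitely many $\kappa$ prove the first two claims.

\noindent{\bf Step 3}: False alarms are rare.
Let $k\ge2$ and $s=\lfloor k/2\rfloor$. Let $G$ be the event that $\kappa_s,\dots,\kappa_{k-1}$ are all truthful. By Step 2, $\Prob(G^c)$ is negligible.

Suppose that $G$ occurs and the audit of epoch $k$ alarms agent $i$. Then $Z_{i,\kappa}(r,k)<-k^{3/4}$ for some full $\kappa$ with $\theta_i=\theta$ and some $r_i\le r<k$. If $r<s$, the agent was calm in epoch $s$, so $Z_{i,\kappa}(r,s)\ge-s^{3/4}$. In that case $Z_{i,\kappa}(s,k)<-(1-2^{-3/4})k^{3/4}$. In both cases,
\begin{equation}\label{window}
Z_{i,\kappa}(r',k)<-k^{3/4}/3\qquad\text{for some }s\le r'<k .
\end{equation}

In an audit round played in the truthful configuration, $y_i$ is drawn from the numerator in \eqref{score}. The log-ratio $V$ in \eqref{score} then satisfies $\E V=I_{\kappa,i}(\xi)$, $\E V^2\le L$ and $\E e^{-V}=1$, conditionally on the past. For $0\le\lambda\le1$ and real $v$ we have $e^{\lambda v}\le1+\lambda v+\lambda^2(v^2/2+e^v)$. Taking $v=-V$ gives
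\[
\E\,e^{-\lambda(V-\E V)}\le e^{\lambda^2(1+L/2)}.
\]
Replace by zero the scores of all rounds not played in the truthful configuration. This does not change the sums in \eqref{window} on $G$. Iterating the last bound with $\lambda=k^{-1/2}$ and using \eqref{s1}, we see that each modified sum is below $-k^{3/4}/3$ with probability at most $\exp(-k^{1/4}/3+Kk^{1/5})$. There are $O(k)$ choices of $(i,\kappa,r')$, so an audit alarm has negligible probability.

Finally, the truthful configuration is silent. If $G$ occurs and the audit alarms nobody, Lemma \ref{l1}(a) shows that epoch $k$ is loud with conditional probability at most $K_0e^{-\beta_0k^2}$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{t3}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, and let $c\in\mathbb{R}^\Theta$. There is an algorithm with
\begin{equation}\label{ach}
\limsup_{T\to\infty}\frac{R_T(\theta)}{\log T}\le c(\theta)\qquad\text{for every }\theta\in\Theta
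\end{equation}
if and only if $c\in\cC$. In that case the deterministic Algorithm \ref{alg3}, with the lists of Lemma \ref{l3}, satisfies \eqref{ach}. Moreover, under Assumptions \ref{a1} and \ref{a2} alone, for every algorithm all limit points in $\mathbb{R}^\Theta$ of $(R_T(\theta)/\log T)_{\theta\in\Theta}$ belong to $\cC$.
\end{thm}
\begin{proof}
{\bf Step 1}: Necessity.
If there is no full trap, then $\cC=[0,\infty)^\Theta$ and there is nothing to prove. Otherwise, let $R_T/\log T\to c'$ along a subsequence, and fix $\varepsilon\in(0,1)$. Along this subsequence $\bar R_T=O(\log T)$. For its large terms, Lemma \ref{l2} with $J=I_\kappa$ gives
\begin{equation}\label{allk}
\sum_{t=1}^T\E\,I_\kappa(\xi^{(t)})\ge(1-\varepsilon)\log T\qquad\text{for every full trap }\kappa .
\end{equation}
Let $v(\xi)$ be the vector listing $\Delta(\xi(\theta),\theta)$ for all $\theta$ and $I_\kappa(\xi)$ for all full traps $\kappa$. It is bounded, measurable and finite-dimensional. The mean of such a random vector lies in the convex hull of its range. Hence there is a plan $\eta$ with
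\[
\sum_\xi\eta(\xi)v(\xi)=\frac{1}{(1-\varepsilon)\log T}\sum_{t=1}^T\E\,v(\xi^{(t)}).
\]
By \eqref{copies} and \eqref{allk}, this plan shows that $R_T/((1-\varepsilon)\log T)\in\cC$. As $\cC$ is closed, letting $T\to\infty$ and then $\varepsilon\to0$ gives $c'\in\cC$. If \eqref{ach} holds, there is a limit point $c'\le c$, and so $c\in\cC$.

\noindent{\bf Step 2}: Sufficiency.
Fix $c\in\cC$ and the true parameter $\theta$. Let $\delta_k$ be the probability that $\kappa_{k-1}$ is not truthful or epoch $k$ is loud. Outside this event, the audit rounds of epoch $k$ are played at the profiles $\xi(\theta)$ for $\xi\in\Lambda_k$, and steps 2 and 3 of the algorithm are played at $x^*(\theta)$. The first three steps last $O(k^2)$ rounds in total. Step 4 is played at $x^*(\theta)$ unless $\kappa_k$ is wrong. The expected gap accumulated in epoch $k$ is therefore at most
\[
\sum_{\xi\in\Lambda_k}\Delta(\xi(\theta),\theta)+Kk^2\delta_k+\bar\Delta\lceil e^k\rceil\,\Prob(\kappa_k\text{ is wrong}).
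\]
By Lemma \ref{l4}, the last two terms are summable in $k$. Round $T$ belongs to an epoch $k\le1+\log T$, so \eqref{s2} gives $R_T(\theta)\le(c(\theta)+o(1))\log T$.
\end{proof}

When $N=1$, the quantity $I_\kappa(\xi)$ depends on $\xi$ only through $\xi(\theta_1)$. The program \eqref{lp} then splits into one program per parameter, and $\cC$ is an orthant whose corner is the classical constant of \cite{ata,graves}. When $N\ge2$, a trap with unequal conjectures ties together what is played under different parameters.

\begin{remark}
The theorems also cover free messages on any fixed undirected graph. Merge each connected component into one agent with a vector signal, and keep the same function $\Delta$. The proofs of the theorems use the costs only through $\Delta$, and Assumptions \ref{a2} and \ref{a3} pass to product densities with a larger $L$. An algorithm on the graph is an algorithm for the merged agents, so the lower bounds apply. For the upper bounds, insert $N$ rounds after each block, audit and redraw, in which a component shares its data while playing $x_i^*(\hat\theta_i)$. This adds boundedly many rounds per epoch and leaves the estimates intact. With traps, blind spots and Assumption \ref{a4} read in the merged game, the optimal order and the region thus depend on the graph only through its components.
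\end{remark}

\subsection{The Cost of Unobserved Strategies}
Let $N=2$, $\Theta=\{0,1\}$ and $\cX_1=\cX_2=[-1,2]$. Put $\phi(v)=\frac5{2\pi}\sin(2\pi v)$ and
\[
u_1(x,\theta)=(x_1-\theta)^2+4\theta+\phi(x_2),\qquad u_2(x,\theta)=(x_2-\theta)^2+4\theta-5x_1 .
\]
Each agent observes its cost plus standard Gaussian noise. The strategy $x_i=\theta$ is dominant, $\Delta(x,\theta)=\|x-(\theta,\theta)\|^2$, and Assumptions \ref{a1}--\ref{a4} hold.

We have $u_i(x,1)-u_i(x,0)=5-2x_i\ge1$ at every profile. So each agent satisfies the identifiability assumption of \cite{huang} on its own. If strategies were observed, each could play its maximum-likelihood estimate, whose error probability decays exponentially, and the regret would be bounded.

\begin{prop}\label{p1}
In this game, with unobserved strategies, the achievable coefficients are exactly
\[
\cC=\Big\{(c_0,c_1)\in[0,\infty)^2:\ (1+\sqrt{26})\sqrt{c_0}+5\sqrt{c_1}\ge\sqrt2\Big\}.
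\]
\end{prop}
\begin{proof}
Under conjectures $(\theta_1,\theta_2)$, agent 1 expects mean $4\theta_1$ and sees mean $(\theta_1-\theta)^2+4\theta$. Silence therefore forces $\theta_1=\theta$. If moreover $\theta_2\ne\theta$, agent 2 expects $-\theta_2$ and sees $1-\theta$. The only trap $\kappa$ is thus $\theta=\theta_1=1$, $\theta_2=0$.

Write $\xi(0)=(p,q)$ and $\xi(1)=(1+r,1+s)$. Then $\xi[\kappa]=(1+r,q)$, and comparing means gives
\[
I_\kappa(\xi)=\tfrac12\big\|(\phi(q),\,5p-2q)-(\phi(s),\,5r)\big\|^2 .
\]
As functions of $(p,q)$ and $(r,s)$, the two vectors have derivatives at the origin
\[
A=\begin{pmatrix}0&5\\5&-2\end{pmatrix},\qquad B=\begin{pmatrix}0&5\\5&0\end{pmatrix}.
\]
The operator norm of $A$ is $\sigma=1+\sqrt{26}$, and $B/5$ is orthogonal. Since $|\phi(v)|\le5|v|$, the two vectors have norms at most $\sigma\|(p,q)\|$ and $5\|(r,s)\|$. By Minkowski's inequality, any plan satisfying \eqref{lp} has $\sqrt2\le\sigma\sqrt{c_0}+5\sqrt{c_1}$.

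Conversely, choose unit vectors $v,w$ with $\|Av\|=\sigma$ and $Bw=-5Av/\sigma$. Put weight $\varepsilon^{-2}$ on the codebook with $(p,q)=\varepsilon\sqrt{c_0}\,v$ and $(r,s)=\varepsilon\sqrt{c_1}\,w$. Its costs are $c_0$ and $c_1$, and its information tends to $\frac12(\sigma\sqrt{c_0}+5\sqrt{c_1})^2$ as $\varepsilon\to0$. Taking the closure identifies $\cC$, and Theorem \ref{t3} completes the proof.
\end{proof}

In the trap, agent 2 confuses ``$\theta=1$ and my opponent plays $1$'' with ``$\theta=0$ and my opponent plays $0$''. The regret can be made $o(\log T)$ under either parameter, but not under both. The smallest value of $c_0+c_1$ is $2/(\sigma^2+25)$. It is attained only by paying under both parameters, with deviations whose effects on the signals point in opposite directions.

\section{Conclusion}
We studied equilibrium learning from private signals alone, for a finite parameter set with unique equilibria and independent noise. Under the stated regularity conditions, traps and blind spots decide whether the optimal regret is bounded, logarithmic or linear. Under Assumption \ref{a4}, a linear program over codebooks gives exactly the achievable logarithmic coefficients. The upper bounds are asymptotic, and Algorithm \ref{alg3} keeps a number of scores that is exponential in $N$. As in the centralized theory, traps rest on exact equalities of signal laws, and near-equalities affect only lower-order terms, which may be large. We have not determined the region for infinite parameter sets, for correlated noise, or without Assumption \ref{a4}(i).

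\begin{thebibliography}{99}
\bibitem{wu} M. Wu, S. Amin, and A. Ozdaglar, ``Multi-agent Bayesian learning with best response dynamics: Convergence and stability,'' arXiv:2109.00719, 2021.
\bibitem{huang} S. Huang, J. Lei, and Y. Hong, ``Distributed non-Bayesian learning for games with incomplete information,'' arXiv:2303.07212, 2023.
\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol. 76, 2012.
\bibitem{lalitha} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{lai} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
\bibitem{ata} R. Agrawal, D. Teneketzis, and V. Anantharam, ``Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space,'' \emph{IEEE Trans. Autom. Control}, vol. 34, 1989.
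\bibitem{graves} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{foster} D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin, ``On the complexity of multi-agent decision making: From learning in games to partial monitoring,'' arXiv:2305.00684, 2023.
\bibitem{sic} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.
\bibitem{wang} P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' in \emph{AISTATS}, 2020.
\bibitem{survey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{cjj} W. Chang, M. Jafarnia-Jahromi, and R. Jain, ``Online learning for cooperative multi-player multi-armed bandits,'' arXiv:2109.03818, 2021.
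\bibitem{changlu} W. Chang and Y. Lu, ``Optimal cooperative multiplayer learning bandits with noisy rewards and no communication,'' arXiv:2311.06210, 2023.
\bibitem{kds} S. T. Kiremitci, A. S. Donmez, and M. O. Sayin, ``Decentralized optimal equilibrium learning in stochastic games via single-bit feedback,'' arXiv:2602.12830, 2026.
\bibitem{liu} A. Liu and M. Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' in \emph{COLT}, 2022.
\bibitem{fl} D. Fudenberg and D. K. Levine, ``Self-confirming equilibrium,'' \emph{Econometrica}, vol. 61, 1993.
\bibitem{dfl} E. Dekel, D. Fudenberg, and D. K. Levine, ``Learning to play Bayesian games,'' \emph{Games Econ. Behav.}, vol. 46, 2004.
\bibitem{fy} D. P. Foster and H. P. Young, ``Learning, hypothesis testing, and Nash equilibrium,'' \emph{Games Econ. Behav.}, vol. 45, 2003.
\bibitem{myp} J. R. Marden, H. P. Young, and L. Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
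\bibitem{yi} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{flm} M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distrib. Comput.}, vol. 1, 1986.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}
\end{document}
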